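# Weak Analyticity of Stationary Distributions Under Heavy Tails

Claude

*Autonomous unpublished manuscript*

Taylor series for stationary characteristics of queueing networks are usually derived from geometric ergodicity, which rules out heavy-tailed service times. We study what remains true without it, for stable monotone and homogeneous recursions that have i.i.d. input and are able to empty. The main result concerns systems that satisfy a mixing condition between states of similar height, such as (max,+)-linear systems with memory loss and Poisson arrivals. For these systems, an input law that is weakly analytic for costs of linear growth yields a weakly analytic stationary law. No moment beyond the first is needed. Without the mixing condition, bounded costs of bounded support are still differentiable, and they have $m$ derivatives if the input is weakly analytic for costs of growth order $(m+1)/2$. Analyticity, however, can be lost. For two coupled queues with batch arrivals, we prove that the probability of an empty system is analytic at the balanced arrival rate if and only if the batch size has an exponential moment. For even $m$, it has $m$ derivatives there if and only if the batch size has a moment of order $(m+1)/2$.

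*Key words:* weak derivatives; Taylor series; heavy tails; (max,+)-linear systems; shift-coupling
*MSC subject classification:* Primary: 60K25; secondary: 60J05, 28A15

## 1. Introduction

Queues, production lines and insurance portfolios can often be described by a recursion in $\mathbb R_+^d$ whose i.i.d. inputs $S_n$ have a law $\mu_\theta$ depending on a real parameter $\theta$. Writing $\pi_\theta$ for the stationary law of the state, one is interested in

$$J_f(\theta)\stackrel{\rm def}{=}\int f(x)\,\pi_\theta(dx),\qquad\text{where } W_n=[G(W_{n-1},S_n)]^+ . \tag{1}$$

Over a finite horizon, the expected cost is an integral against a product measure. Heidergott and Leahu [17] proved that such products inherit weak differentiability and weak analyticity from their factors, with a radius of convergence that does not depend on the number of factors. This raises the question whether analyticity survives in the stationary regime.

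The standard answer assumes geometric ergodicity; see Kartashov [18] and Heidergott and Hordijk [16], and Glynn and L'Ecuyer [13] for first derivatives. This excludes, for instance, the Pareto law of the ruin problem in [17]. For (max,+)-linear systems, Baccelli and Schmidt [4] obtained light-traffic expansions under integrability conditions, and Baccelli et al. [5] proved analyticity of transient waiting times under Cramér-type conditions. Rhee and Glynn [22] give Lyapunov criteria for the first stationary derivative that allow heavy tails, but their higher-order result assumes geometric ergodicity. For the single-server queue, see also Leahu et al. [20] and the Banach algebra approach of Grübel and Pitts [14]. The latter rests on the Wiener–Hopf factorization of a scalar random walk, and we claim no novelty for the case $d=1$.

We obtain the following results for the stable monotone systems defined in §3.

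- If the system is *level mixing* (Definition 5.1), then weak analyticity of $\mu_\theta$ for costs of growth order $r+1$ implies weak analyticity of $\pi_\theta$ for all measurable costs of growth order $r$ (Theorem 5.1). Already in the single-server queue, a service time moment of order $r+1$ is needed for these costs to be finite.
- With or without level mixing, every bounded cost of bounded support is differentiable if the input is weakly differentiable for costs of linear growth (Theorem 4.1). It has $m$ derivatives if the input is weakly analytic for costs of growth order $(m+1)/2$ (Theorem 6.1).
- In a classical model of two coupled queues, *every* heavy-tailed batch size law produces a singularity inside the stability region (Theorem 7.1). Hence level mixing cannot be dropped from the first result. The same model shows that the exponent $(m+1)/2$ cannot be lowered.

The main difficulty is that the deviation operator of a heavy-tailed queue raises the growth order of a cost, so the usual series seems to consume moments at each term. We show that the perturbation lowers the growth order again, because it only sees increments of the solution of Poisson's equation. These increments are bounded by letting two copies of the system meet at *different* times, which is shift-coupling in the sense of Aldous and Thorisson [1]. Perturbation series based on increment bounds are also used in Stein's method; see Barbour et al. [6].

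The paper is organized as follows. Notation is fixed in §2 and the systems are introduced in §3. First derivatives are treated in §4, weak analyticity in §5, and higher-order derivatives in §6. Section 7 establishes the phase transition, and §8 contains applications. A tail estimate is proved in Appendix A.

## 2. General notation

Let $\mathbb S$ be a Polish space and let $v\colon\mathbb S\to[1,\infty)$ be continuous.

- $[\mathscr C]_v$ and $[\mathscr F]_v$ denote the continuous and the measurable functions, respectively, that are bounded by a multiple of $v$.
- For a signed measure $\lambda$, we write $\lambda g=\int g\,d\lambda$ and $\|\lambda\|_v=\int v\,d|\lambda|$. The choice $v\equiv1$ gives $\|\lambda\|_{TV}$. For a kernel $\mathcal K$, we set $\|\mathcal K\|_v=\sup_x\|\mathcal K(x,\cdot)\|_v/v(x)$.
- For $x\in\mathbb R^d$, we write $|x|=\max_i|x_i|$ and call $H(x)=\max_i x_i$ the *height* of $x$. Order and positive parts are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$.
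- $C$ denotes a finite constant whose value may change from line to line.

Let $\mathscr D\in\{\mathscr C,\mathscr F\}$. Following [17], $\mu_\theta$ is *weakly $[\mathscr D]_v$-differentiable* at $\theta$ if there is a signed measure $\mu'_\theta$ of finite $v$-norm such that $\frac{d}{d\theta}\mu_\theta g=\mu_\theta' g$ for all $g\in[\mathscr D]_v$. It is *weakly $[\mathscr D]_v$-analytic* at $\theta$ if weak derivatives of all orders exist and $\mu_{\theta+\xi}g=\sum_k\xi^k\mu^{(k)}_\theta g/k!$ for $\xi$ in a neighborhood of $0$ that does not depend on $g$. By the Banach–Steinhaus theorem (compare [17, §§5 and 7]), these two properties imply, respectively,

$$\|\mu_{\theta+\xi}-\mu_\theta\|_v=O(|\xi|)\qquad\text{and}\qquad\sum_{k\ge0}\frac{\rho^k}{k!}\|\mu_\theta^{(k)}\|_v<\infty\ \text{ for some }\rho>0. \tag{2}$$

## 3. Monotone systems

We introduce the model in §3.1 and collect its ergodic properties in §3.2.

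### 3.1. The model

**Definition 3.1.** A continuous mapping $G\colon\mathbb R^d\times\mathbb S\to\mathbb R^d$ is a *monotone system* with weight $v$ if:

(i) $G(x,s)\le G(y,s)$ for $x\le y$, and $G(x+c\mathbf 1,s)=G(x,s)+c\mathbf 1$ for $c\in\mathbb R$.

(ii) There is an input $s_*$ with $G(0,s_*)=0$ such that, for all $x$ and $s$,
$$H(G(x,s_*))=H(x),\qquad |G(x,s)-G(x,s_*)|\le v(s).$$

Throughout, $G$ is a monotone system and $\Phi=G^+$. By (i), the mappings $G(\cdot,s)$ and $\Phi(\cdot,s)$ are monotone and do not increase distances. Moreover,

$$|H(G(x,s))-H(x)|\le v(s),\qquad \min_iG_i(x,s)\ge\min_ix_i-v(s). \tag{3}$$

For $x\ge0$, both inequalities also hold for $\Phi$. We write $G^n=G(\cdot,S_n)\circ\dots\circ G(\cdot,S_1)$ and define $\Phi^n$ in the same way, so that $W_n=\Phi^n(W_0)$.

**Example 3.1.** Let $s=(\sigma,\tau)$ consist of service data $\sigma$ and an interarrival time $\tau\ge0$. Take $v(s)=1+|\sigma|+\tau$ and $s_*=0$.

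(i) A (max,+)-linear system with fixed support has $G_i(x,s)=\max_{j\in N(i)}(x_j+\sigma_{ij})-\tau$, where $i\in N(i)$. This covers tandem and fork-join networks.

(ii) The queue with $d$ servers has $G(x,s)=\mathcal R(\mathcal Rx+\sigma e_1)-\tau\mathbf 1$, where $\mathcal R$ sorts the coordinates increasingly.

In both cases, $H(W_n)$ is the time needed to clear the work found by an arriving customer.

### 3.2. Stability

**Definition 3.2.** A probability measure $\mu$ on $\mathbb S$ is *stable* if $\mu v<\infty$ and, for i.i.d. inputs with law $\mu$,
$$\mathbb P\big(H(G^1(0))<0\big)>0\qquad\text{and}\qquad\mathbb E\,H(G^N(0))<0\ \text{ for some }N.$$

The first condition allows the system to empty. The second says that the arrival rate is below the throughput of the saturated system. Since $|H(G^N(0))|\le\sum_{i\le N}v(S_i)$, stability is preserved under small changes of $\mu$ in $v$-norm.

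For a signed measure $\lambda$, set $P_\lambda g(x)=\int g(\Phi(x,s))\,\lambda(ds)$. Then $P=P_\mu$ is the transition kernel of $W_n$. The next lemma uses a block comparison with a single-server queue, in the manner of Baccelli and Foss [2].

**Lemma 3.1.** *Let $\mu$ be stable, let $N$ be as in Definition 3.2, and put $\beta=\sum_{i\le N}v(S_i)$.*

(i) *There are $K>0$ and a function $\eta$ of $S_1,\dots,S_N$, with $-K\le\eta\le2\beta$ and $\mathbb E\eta<0$, such that $H(\Phi^N(x))\le\max\{H(x),K\}+\eta$ for all $x\ge0$.*

(ii) *For every $u>0$ there are $\ell\ge1$ and $\delta>0$ such that $\mathbb P(\Phi^\ell(u\mathbf 1)=0)\ge\delta$ under every input law close enough to $\mu$ in total variation.*

(iii) *The time $T=\inf\{n\ge1:W_n=0\}$ satisfies $\mathbb E_xT\le C(1+H(x))$. There is a unique stationary law $\pi_\mu$, and $P^n(x,\cdot)\to\pi_\mu$ in total variation.*

(iv) *If $r\ge0$, $\mu v^{r+1}<\infty$ and $w=(1+H)^r$, then $\sup_nP^nw\le Cw$ and $\pi_\mu w<\infty$.*

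*Proof.* (i) Let $\eta_0=H(G^N(0))$, so that $|\eta_0|\le\beta$. By (3), the recursion started from $\max\{H(x),\beta\}\mathbf 1$ is not truncated during its first $N$ steps. Monotonicity gives $H(\Phi^N(x))\le\max\{H(x)+\eta_0,2\beta\}$. Take $\eta=\max\{\eta_0,2\beta-K\}$, whose mean is negative for large $K$.

(ii) We have $H(\Phi(x,s))\le(H(x)+H(G(0,s)))^+$. For some $\epsilon>0$, all laws near $\mu$ give mass at least $\epsilon$ to $\{H(G(0,s))\le-\epsilon\}$. Take $\ell=\lceil u/\epsilon\rceil$ and $\delta=\epsilon^\ell$.

(iii) Let $\eta_j$ be the value of $\eta$ on the $j$th block of $N$ inputs. By (i),
$$H(W_{jN})\le K+Q_j,\qquad Q_j=(Q_{j-1}+\eta_j)^+,\quad Q_0=(H(x)-K)^+. \tag{4}$$
By Wald's identity, the set $\{H\le K\}$ is reached in expected time at most $C(1+H(x))$. From there, the chain is at $0$ after $\ell$ steps with probability at least $\delta$, and its expected height at that time is bounded. Repeating this trial gives the bound on $\mathbb E_xT$. Since $P(0,\{0\})>0$, the state $0$ is an aperiodic positive recurrent atom that is reached from everywhere. The remaining claims follow.

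(iv) For $x=0$, each $Q_j$ is stochastically smaller than $\sup_k\sum_{i\le k}\eta_i$. This supremum has a finite $r$th moment because $\mathbb E(\eta^+)^{r+1}<\infty$ (Kiefer and Wolfowitz [19]). Now use (3) between block times, and $\Phi^n(x)\le\Phi^n(0)+H(x)\mathbf 1$. □

## 4. Differentiability

We first express the difference of two stationary laws through the difference of their inputs. We then differentiate costs of bounded support.

### 4.1. A perturbation identity

Fix a stable law $\mu$. Chains started from $x$ and from $0$ with the same inputs agree once the first of them has reached $0$. Hence the series
$$D(x,\cdot)\stackrel{\rm def}{=}\sum_{t\ge0}\big(P^t(x,\cdot)-P^t(0,\cdot)\big)$$
converges absolutely in total variation, with sum of norms at most $2\mathbb E_xT\le C(1+H(x))$. For $\lambda$ with $\lambda(\mathbb S)=0$ and $\|\lambda\|_v<\infty$, we put $\mathcal K_\lambda=P_\lambda D$.

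Let $f$ be bounded and measurable, and let $h_n=\sum_{t<n}P^tf$. Since $P_\lambda$ annihilates constants, $P_\lambda h_n\to\mathcal K_\lambda f$ pointwise. If $\nu$ is another stable law, then
$$\pi_\nu(f-P^nf)=\pi_\nu(h_n-Ph_n)=\pi_\nu P_{\nu-\mu}h_n .$$
Letting $n\to\infty$, we obtain
$$\pi_\nu f-\pi_\mu f=\pi_\nu\mathcal K_{\nu-\mu}f,\qquad\text{provided that }\ \pi_\nu\Big(\sup_n|P_{\nu-\mu}h_n|\Big)<\infty. \tag{5}$$

### 4.2. Local costs

We call $f$ a *local cost* if it is bounded and measurable and vanishes on $\{H>u\}$ for some $u$. The probability of an empty system and the distribution function of the clearing time arise from local costs.

**Lemma 4.1.** *Let $\mu$ be stable, let $|f|\le1$, and suppose that $f$ vanishes on $\{H>u\}$. If $X_t$ and $Y_t$ start from $x$ and $y$ and use the same inputs, then*
$$\mathbb E\sum_{t\ge0}|f(X_t)-f(Y_t)|\le C(1+|x-y|).$$
*For given $u$, the same constant serves for all such $f$ and all input laws close enough to $\mu$ in total variation.*

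*Proof.* Suppose first that $|x-y|\le1$. Then $|X_t-Y_t|\le1$ for all $t$, so a summand vanishes unless $X_t\ne Y_t$ and both heights are at most $u+1$. From such a time, Lemma 3.1(ii) shows that the chains merge within $\ell$ steps with probability at least $\delta$. The expected number of nonzero summands is therefore at most $\ell/\delta$. In general, divide the segment from $x$ to $y$ into pieces of length at most one and use the triangle inequality. □

**Theorem 4.1.** *Let $\mathscr D\in\{\mathscr C,\mathscr F\}$, and let $\mu_\theta$ be stable and weakly $[\mathscr D]_v$-differentiable at $\theta$. Let $f$ be a local cost, continuous if $\mathscr D=\mathscr C$. Then $J_f$ is differentiable at $\theta$, and*
$$J_f'(\theta)=\pi_\theta\mathcal K_{\mu'_\theta}f .$$

*Proof.* Put $\mu=\mu_\theta$ and assume $|f|\le1$. Lemma 4.1 and Definition 3.1(ii) give
$$|h_n(\Phi(x,s))-h_n(\Phi(x,s_*))|\le Cv(s). \tag{6}$$
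Hence $|P_\lambda h_n|\le C\|\lambda\|_v$, and (5) yields $|\pi_\nu f-\pi_\mu f|\le C\|\nu-\mu\|_v$. This holds uniformly over all $|f|\le1$ supported by $\{H\le u\}$. Since $u$ is arbitrary and both laws have mass one, $\pi_\nu\to\pi_\mu$ in total variation as $\|\nu-\mu\|_v\to0$. Using (5) again,
$$\pi_\nu f-\pi_\mu f=(\nu-\mu)\psi+o(\|\nu-\mu\|_v),$$
where
$$\psi(s)=\int\big[Df(\Phi(x,s))-Df(\Phi(x,s_*))\big]\,\pi_\mu(dx).$$
By (6), $\psi\in[\mathscr F]_v$. The series for $Df$ converges uniformly on each set $\{H\le a\}$, because its $t$th term is at most $2\mathbb P_{a\mathbf 1}(T>t)$ in absolute value there. Thus $\psi$ is continuous when $f$ is. It remains to take $\nu=\mu_{\theta+\xi}$ and apply (2). □

## 5. Weak analyticity

This section contains the main result. We introduce its hypothesis in §5.1, prove the key estimate in §5.2, and derive the Taylor series in §5.3. The states are restricted to a Borel set $\mathbb X\subset\mathbb R^d_+$ that contains $0$ and is invariant under all mappings $\Phi(\cdot,s)$. Such a set carries every $\pi_\nu$. Typical choices are $\mathbb R_+^d$ and $\mathbb Z_+^d$.

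### 5.1. Level mixing

**Definition 5.1.** The law $\mu$ is *level mixing* if for every $L$ there are $k\ge1$ and $\delta>0$ such that
$$\|P^k(x,\cdot)-P^k(y,\cdot)\|_{TV}\le2-2\delta\qquad\text{for all }x,y\in\mathbb X\text{ with }|H(x)-H(y)|\le L .$$

This condition places no restriction on the tail of $\mu$. We say that the system has *memory loss* if, for some $k$, the mapping $G^k$ sends $\mathbb R^d$ into a line parallel to $\mathbf 1$ with positive probability. This is a standard assumption for (max,+)-linear systems; see Mairesse [21] and Baccelli and Hong [3].

**Lemma 5.1.** *Let $s=(\sigma,\tau)$ and $G(x,s)=F(x,\sigma)-\tau\mathbf 1$. Let $\mu$ be stable, with $\sigma$ and $\tau$ independent. Suppose that the system has memory loss, and that the law of $\tau$ dominates $c_0>0$ times Lebesgue measure on a compact interval $I$ of positive length. Then $\mu$ is level mixing on $\mathbb R^d_+$.*

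*Proof.* Choose $M$ so large that two sets have positive probability. The first is the set $\mathcal E$ of blocks of $k$ inputs that produce memory loss and satisfy $v(S_i)\le M$. The second is $\Sigma=\{\sigma:v(\sigma,\tau)\le M\text{ for all }\tau\in I\}$. On $\mathcal E$, the vector $G^k(x)$ is a translate of $G^k(0)$ along $\mathbf 1$, so its coordinates differ by at most $2kM$. By (3), all coordinates of $\Phi^k(x)\ge G^k(x)$ are then at least $H(x)-3kM$.

Let $|H(x)-H(y)|\le L$, and choose an integer $l\ge2(L+4kM)/|I|$. Suppose first that both heights are at least $(4k+l)M$. Feed both chains the same two blocks from $\mathcal E$. No truncation occurs in the second block, so the resulting states differ by $c\mathbf 1$ with $|c|\le L+4kM$.

For the next $l$ steps, use common values $\sigma_i\in\Sigma$, and use interarrival times $\tau_i$ for the first chain and $\tau_i+c/l$ for the second, both in $I$. Again no truncation occurs, and the chains end in the same state. The two laws after $2k+l$ steps therefore have a common component of mass at least
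$$\mathbb P(\mathcal E)^2\big(c_0\,\mathbb P(\sigma\in\Sigma)\,|I|/2\big)^l.$$

If one of the heights is below $(4k+l)M$, both are bounded and Lemma 3.1(ii) applies. Total variation distances do not increase with time, so one number of steps serves both cases. □

### 5.2. Increments of solutions of Poisson's equation

Fix $r\ge0$ and put $w=(1+H)^r$.

**Lemma 5.2.** *Let $\mu$ be stable and level mixing, with $\mu v^{r+1}<\infty$. There is a constant $C$ such that every bounded measurable $h$ with $|h-Ph|\le w$ on $\mathbb X$ satisfies*
$$|h(x)-h(y)|\le C\,\big(1+|H(x)-H(y)|\big)\max\{w(x),w(y)\},\qquad x,y\in\mathbb X. \tag{7}$$

*Proof.* Let $U=1+\max\{H(x),H(y)\}$ and $\phi(a)=(1+a)^{r+1}$. Define
$$V_1=|\phi(H(x))-\phi(H(y))|,\qquad V_2=(1+\min\{H(x),H(y)\})^r,\qquad V=V_1+AV_2+A',$$
with constants $A,A'>0$ to be chosen. The function $V$ is at most a multiple of the right-hand side of (7).

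*Step 1: Distant heights.* Suppose that $H(x)\ge H(y)+L$, where $L\ge\max\{K,1\}$. We move only the higher state, to $X'=\Phi^N(x)$. This cannot increase $V_2$. The increment $\Delta=H(X')-H(x)$ satisfies $|\Delta|\le\beta$ and $\Delta\le\eta$. The identity $|a|=a+2(-a)^+$ and convexity of $\phi$ give
$$V_1(X',y)-V_1(x,y)\le(r+1)U^r\big[\Delta(1+\Delta/U)^r+2(\beta-L)^+\big].$$
Since $U\ge L$, the bracket is at most
$$\eta+2(\beta-L)^++\beta\sup\{|(1+t)^r-1|:\ t>-1,\ |t|\le\beta/L\}.$$
The last two terms are dominated by $3(1+\beta)^{r+1}$ and tend to zero as $L\to\infty$. We can thus fix $L$ and $\alpha\in(0,1]$, independent of $A$ and $A'$, such that
$$\mathbb E\,V(X',y)\le V(x,y)-\alpha U^r. \tag{8}$$
The case $H(y)\ge H(x)+L$ is symmetric.

*Step 2: Close heights.* Suppose that $|H(x)-H(y)|<L$. By level mixing, there is a coupling $(X',Y')$ of $P^k(x,\cdot)$ and $P^k(y,\cdot)$ with $\mathbb P(X'=Y')\ge\delta$. Put $a=1+\min\{H(x),H(y)\}$ and
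$$\Theta=|H(X')-H(x)|+|H(Y')-H(y)|.$$
By (3), $\mathbb E\,\Theta^{r+1}\le C$. Furthermore,
$$V_1(X',Y')\le(r+1)(a+L+\Theta)^r(L+\Theta),\qquad V_2(X',Y')\le(a+\Theta)^r\le(1+\delta/2)a^r+C\Theta^r .$$
It follows that
$$\mathbb E[V(X',Y');X'\ne Y']\le Ca^r+A\big((1-\delta/2)a^r+C\big)+(1-\delta)A' .$$
Since $V(x,y)\ge Aa^r+A'$ and $U\le(1+L)a$, we may choose first $A$ and then $A'$ so large that
$$\mathbb E[V(X',Y');X'\ne Y']\le V(x,y)-\alpha U^r. \tag{9}$$

*Step 3: A maximum principle.* For $\kappa>0$, let
$$\Omega=\sup_{x,y}\big(h(x)-h(y)-\kappa V(x,y)\big),$$
which is finite because $h$ is bounded. For $j\in\{N,k\}$ we have $|h-P^jh|\le\sum_{t<j}P^tw\le Cw$. Apply the move of Step 1 or Step 2 to the pair $(x,y)$. If the new states agree, their $h$-values cancel. Otherwise their $h$-values differ by at most $\Omega^++\kappa V$, with $V$ evaluated at the new pair. By (8) and (9),
$$h(x)-h(y)\le CU^r+\Omega^++\kappa\big(V(x,y)-\alpha U^r\big).$$
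For $\kappa=(C+1)/\alpha$, this gives $\Omega\le\Omega^+-1$. Hence $\Omega<0$, which proves (7). □

### 5.3. The Taylor series

**Theorem 5.1.** *Let $r\ge0$, and let $\mu$ be stable and level mixing, with $\mu v^{r+1}<\infty$. There is a constant $C_\mu$ with the following properties.*

(i) *Every probability measure $\nu$ with $C_\mu\|\nu-\mu\|_{v^{r+1}}<1$ is stable, and*
$$\pi_\nu=\sum_{k\ge0}\pi_\mu\mathcal K_{\nu-\mu}^k\qquad\text{in }w\text{-norm}. \tag{10}$$

(ii) *If $\mu_\theta=\mu$ and the family is weakly $[\mathscr C]_{v^{r+1}}$-analytic at $\theta$, then $\pi_\theta$ is weakly $[\mathscr F]_w$-analytic at $\theta$. Its derivatives satisfy*
$$\pi_\theta^{(n)}=\sum_{k=1}^n\binom nk\pi_\theta^{(n-k)}\mathcal K_{\mu_\theta^{(k)}} .$$
*Its Taylor series converges to $\pi_{\theta+\xi}$ in $w$-norm whenever the input series represents $\mu_{\theta+\xi}$ and*
$$C_\mu\sum_{k\ge1}\frac{|\xi|^k}{k!}\|\mu_\theta^{(k)}\|_{v^{r+1}}<1. \tag{11}$$

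*Proof.* Let $f$ be bounded with $|f|\le w$. By Lemma 3.1(iv), $|h_n-Ph_n|=|f-P^nf|\le Cw$ uniformly in $n$. Lemma 5.2 and (3) yield
$$|h_n(\Phi(x,s))-h_n(x)|\le C(1+v(s))\,(1+H(x)+v(s))^r\le C_\mu\,v(s)^{r+1}w(x).$$
For $\lambda(\mathbb S)=0$, it follows that $|P_\lambda h_n|\le C_\mu\|\lambda\|_{v^{r+1}}w$. Letting $n\to\infty$ and taking the supremum over $f$, we obtain
$$\|\mathcal K_\lambda\|_w\le C_\mu\|\lambda\|_{v^{r+1}}. \tag{12}$$

Enlarge $C_\mu$ so that every $\nu$ in (i) is stable. Then $\pi_\nu w<\infty$ by Lemma 3.1(iv). Thus (5) applies and gives $\pi_\nu=\pi_\mu+\pi_\nu\mathcal K_{\nu-\mu}$. Iterating this identity and using (12) proves (10).

For (ii), insert $\nu-\mu=\sum_{k\ge1}\xi^k\mu^{(k)}_\theta/k!$ into (10). Under (11), the resulting multiple series converges absolutely in $w$-norm and may be ordered by powers of $\xi$. By (2), condition (11) holds for all small $\xi$. The recursion follows by comparing coefficients in $\pi_\nu=\pi_\mu+\pi_\nu\mathcal K_{\nu-\mu}$. □

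## 6. Higher-order derivatives of local costs

We now drop level mixing. To control higher derivatives, we let the parameter be complex. Suppose that $\mu_\theta$ is weakly $[\mathscr C]_{v^p}$-analytic at $\theta$. Choose $\rho$ as in (2), so small that the Taylor series represents the family on $[\theta-\rho,\theta+\rho]$. This series defines complex measures $\mu_z$ for $|z-\theta|\le\rho$. They are dominated by
$$\bar\mu=\sum_{k\ge0}\frac{\rho^k}{k!}|\mu_\theta^{(k)}|,\qquad\text{and}\qquad\bar\mu\,v^p<\infty .$$
Positivity on the real axis forces the norm to grow only quadratically in the imaginary direction.

**Lemma 6.1.** *For $z=t+iy$ with $|t-\theta|,|y|\le\rho/4$, it holds that*
$$|\mu_z|\le\mu_t+Cy^2\bar\mu,\qquad|\mu'_z|\le C\bar\mu .$$

*Proof.* Write $\mu_z=\varphi(z,\cdot)\,\bar\mu$. For $\bar\mu$-almost every $s$, the function $\varphi=\varphi(\cdot,s)$ is analytic, bounded by one on the disc, and nonnegative on its real diameter. On $|z-\theta|\le\rho/2$, Cauchy's estimates give a constant $M$, independent of $s$, with $|\varphi''|\le M$ and $|\varphi'|\le M\rho/4$.

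Taking $\xi=-\varphi'(t)/M$ in $0\le\varphi(t+\xi)\le\varphi(t)+\xi\varphi'(t)+M\xi^2/2$ gives Glaeser's inequality [12], $\varphi'(t)^2\le2M\varphi(t)$. Therefore
$$|\varphi(t+iy)|\le\big(\varphi(t)^2+y^2\varphi'(t)^2\big)^{1/2}+My^2/2\le\varphi(t)+3My^2/2 .\qquad\square$$

**Theorem 6.1.** *Let $m\ge2$ and $p=(m+1)/2$. If $\mu_\theta$ is stable and weakly $[\mathscr C]_{v^p}$-analytic at $\theta$, then $J_f$ is $m$ times continuously differentiable near $\theta$ for every local cost $f$.*

*Proof.* Let $n$ run through $N,2N,4N,\dots$, and take $\epsilon$, $c$ and $b_n$ from Lemma A.1. Let $W^{(n)}$ be the state obtained from $0$ by the inputs $S_{-n},\dots,S_{-1}$. Start two chains from $X_0=\Phi(W^{(n)},s)$ and $Y_0=\Phi(W^{(n)},s_*)$, and drive both by $S_1,S_2,\dots$. Set
$$\Gamma_n=\sum_{j<n}\big(f(X_j)-f(Y_j)\big).$$
Let $g_n(z)$ be the integral of $\Gamma_n$ when $s$ is integrated against $\mu'_z$ and all other inputs against $\mu_z$. This is an analytic function of $z$. For real $t$ near $\theta$, Theorem 4.1, Lemma 3.1(iii) and (6) show that $g_n(t)\to J_f'(t)$.

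Fix $s$, and give the other inputs a probability law $\nu$ with $|\nu-\mu_\theta|\le\epsilon\bar\mu$. By Lemma A.1, $\mathbb P(W^{(2n)}\ne W^{(n)})\le2b_n$. Given the inputs with negative index, Lemma 4.1 bounds the means of $|\Gamma_n|$ and $|\Gamma_{2n}|$ by $Cv(s)$.

On $\{W^{(2n)}=W^{(n)}\}$, the difference $\Gamma_{2n}-\Gamma_n$ consists of the terms with $n\le j<2n$. Given the inputs up to time $n$, its mean absolute value is at most $Cv(s)\mathbb I\{X_n\ne Y_n\}$, again by Lemma 4.1. If $v(s)\le cn$ and $H(W^{(n)})\le cn$, then both chains start below $2cn\mathbf 1$. Hence Lemma A.1 gives $\mathbb P(X_n\ne Y_n)\le2b_n$ whenever $v(s)\le cn$. Altogether,
$$\mathbb E_\nu|\Gamma_{2n}-\Gamma_n|\le Cv(s)\big(b_n+\mathbb I\{v(s)>cn\}\big).$$

Now let $z=t+iy$ with $|t-\theta|\le\epsilon'$ and $|y|\le\epsilon'n^{-1/2}$, where $\epsilon'$ is small. By Lemma 6.1, $|\mu_z|\le(1+C/n)\nu$ for a law $\nu$ of the above kind. At most $4n$ inputs besides $s$ are involved, so
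$$|g_{2n}(z)-g_n(z)|\le Cb_n',\qquad b_n'=b_n+\int_{\{v>cn\}}v\,d\bar\mu .$$
Since $p>1$ and $\bar\mu v^p<\infty$, we have $\sum_nn^{p-1}b'_n<\infty$. By Cauchy's estimates, the $j$th derivative of $g_{2n}-g_n$ is at most $Cn^{j/2}b_n'$ for real $t$ with $|t-\theta|\le\epsilon'/2$. These bounds are summable for $j\le2(p-1)=m-1$. Thus $J'_f$ is $m-1$ times continuously differentiable. □

## 7. A phase transition

In this section, we show that Theorem 5.1 fails without level mixing and that the exponent in Theorem 6.1 is optimal. The model is a version of the coupled processors of Fayolle and Iasnogorodski [11]. The derivation in §7.2 follows their boundary value method; see also Cohen and Boxma [10]. Changes in *tail asymptotics* at critical loads are known for this and related models (Borst et al. [9], Blanchet and Murthy [8]). Our concern is the smoothness of a fixed probability as a function of the load.

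### 7.1. Two coupled queues

Batches of i.i.d. size $A\in\{1,2,\dots\}$ arrive at queue 1 at Poisson rate $\lambda_1>0$. Their customers are served one at a time at exponential rate $c_1$. Single customers arrive at queue 2 at Poisson rate $\theta$ and are served at exponential rate $1$. While queue 1 is empty, its server helps, so that queue 2 is served at rate $1+c_1$. We assume
$$\gamma\stackrel{\rm def}{=}c_1-\lambda_1\mathbb EA>0,\qquad0<\theta<1+\gamma .$$

Let $Y_1,Y_2$ be the queue lengths and put $x=(Y_1,Y_1+Y_2)$. After uniformization, which preserves the stationary law, this is the monotone system
$$G(x,s)=\Pi(x+s),\qquad\Pi(x)=(x_1,\max\{x_1,x_2\}), \tag{13}$$
with $\mathbb S=\mathbb Z^2$, $v(s)=1+|s|$ and $s_*=0$. The input equals $A\mathbf 1$, $-\mathbf 1$, $e_2$ or $-e_2$, with probabilities proportional to $\lambda_1$, $c_1$, $\theta$ and $1$. Its law is weakly $[\mathscr F]_{v^p}$-analytic whenever $\mathbb EA^p<\infty$.

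Let $Z_n$ and $Z_n'$ be the sums of the increments along $\mathbf 1$ and along $e_2$. Then $H(G^n(0))=Z_n+\max_{k\le n}(Z'_n-Z'_k)$. By the law of large numbers, $\mathbb EH(G^n(0))/n$ converges to a positive multiple of $(\theta-1)^+-\gamma$. Hence the input is stable.

We study $J(\theta)=\pi_\theta(\{0\})$. After a large batch, queue 2 receives no help for a long time, and its behavior during that time changes at $\theta=1$.

### 7.2. An integral representation

Let $B$ be the time that queue 1 needs to go from one customer to none. Then $b_0=\mathbb EB=1/\gamma$. For $\operatorname{Re}q\ge0$, set
$$b(q)=\int_0^\infty e^{-qt}\,\mathbb P(B>t)\,dt .$$

**Lemma 7.1.** *Let $\theta\ne1$, $q=1+\theta-2\sqrt\theta\cos\omega$ and $\zeta=\sqrt\theta e^{-i\omega}-\theta$. Then $1+\zeta b(q)\notin(-\infty,0]$, and with the principal logarithm,*
$$\log J(\theta)=\log\frac{\gamma-(\theta-1)^+}{c_1}+\frac{\sqrt\theta}{\pi i}\int_{-\pi}^{\pi}\frac{\sin\omega}{q}\log\big(1+\zeta b(q)\big)\,d\omega. \tag{14}$$

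*Proof.* Let $U(u,z)=\mathbb E[u^{Y_1}z^{Y_2}]$ in stationarity, and let $X(z)=U(0,z)$. Thus $X(0)=J$ and $X(1)=\gamma/c_1$. With $q(z)=(1-\theta z)(1-1/z)$, the balance equations read, for $0<|u|,|z|\le1$,
$$\Big[\lambda_1(1-\mathbb Eu^A)+c_1\Big(1-\frac1u\Big)+q(z)\Big]U(u,z)=c_1\Big(\frac1z-\frac1u\Big)X(z)+\Big(1-\frac1z\Big)\big(U(u,0)+c_1J\big).$$

On the closed annulus $\mathcal A$ with radii $1$ and $1/\theta$, we have $\operatorname{Re}q(z)\ge q(|z|)\ge0$. Put $u=\mathbb Ee^{-q(z)B}$ there. Conditioning on the first event in $B$ gives $(q+\lambda_1+c_1)u=c_1+\lambda_1\mathbb Eu^{A+1}$. Hence $u\ne0$ and the square bracket vanishes. For $z\in\mathcal A$ with $|z|\le1$, we obtain
$$L(z)X(z)=R(u), \tag{15}$$
where
$$L(z)=\frac{u-z}{1-z}=1+\Big(\frac1z-\theta\Big)b(q(z)),\qquad R(u)=u\Big(\frac{U(u,0)}{c_1}+J\Big).$$
At $z=1$, this holds by continuity.

If $\theta<1$, then $L$ has no zero in $\mathcal A$, because $|u|<|z|$ for $z\ne1$ and $L(1)>0$. So (15) continues $X$ analytically to $|z|<1/\theta$. If $\theta>1$, then comparing (15) at $z=1/\theta$ and at $z=1$ gives $X(1/\theta)=L(1)X(1)$. In both cases,
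$$X(\min\{1,1/\theta\})=\big(\gamma-(\theta-1)^+\big)/c_1 .$$

On the circle $z=\theta^{-1/2}e^{i\omega}$, the number $q(z)$ equals the positive number $q$ of the statement. Consequently $u\in(0,1)$, $R(u)>0$ and $L=1+\zeta b(q)$. We check that $L\notin(-\infty,0]$. For nonreal $z$, the numbers $u-z$ and $1-z$ lie in the same open half-plane. For $z<0$, both are positive. For $z>0$, we have $L\ge1-(\theta-1)^+b_0>0$.

Thus $X=R/L$ has winding number zero on the circle and no zeros inside it. The branch of $\log X$ that is real on the real axis has imaginary part $-\arg L$ on the circle. Expanding it in a power series gives, for $0<\varrho<1$,
$$\log X(\varrho\,\theta^{-1/2})-\log X(0)=-\frac1\pi\int_{-\pi}^\pi\Big(\sum_{n\ge1}\varrho^n\sin n\omega\Big)\arg L\,d\omega .$$
For $\varrho=\min\{\theta^{1/2},\theta^{-1/2}\}$, the sum equals $\sqrt\theta\sin\omega/q$. Since $\log|L|$ is even in $\omega$, this is (14). □

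Next we isolate the part of (14) that can be singular. Let $B^*,B_1^*,B_2^*,\dots$ be i.i.d. with density $\mathbb P(B>t)/b_0$, and put
$$n_j(t)=\mathbb P(B^*_1+\dots+B_j^*>t).$$

**Lemma 7.2.** *There is a constant $C_0$ such that the following holds for all small $\epsilon>0$. For real $\xi$ near $0$, the function $\log J((1+\xi)^2)$ is the sum of a function analytic at $0$ and*
$$I(\xi)=\int_0^\infty e^{-t\xi^2}\sum_{j\ge1}g_j(t,\xi)\,dt. \tag{16}$$
*The functions $g_j(t,\cdot)$ are analytic on $|\xi|<\epsilon$ and real on the real axis. They satisfy*
$$|g_j(t,\xi)|\le\frac{C_0(C_0\epsilon)^{j-1}n_j(t)}{(1+t)^{3/2}}\quad(t\ge0),\qquad g_1(t,0)\ge\frac{b_0\,n_1(t)}{4(1+t)^{3/2}}\quad(t\ge t_0), \tag{17}$$
*where $t_0$ depends on $\epsilon$. If $B$ has an exponential moment, then $I$ is analytic at $0$.*

*Proof.* With $\sqrt\theta=1+\xi$, we have
$$q=\xi^2+2(1+\xi)(1-\cos\omega),\qquad\zeta=(1+\xi)(e^{-i\omega}-1-\xi).$$
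The part of (14) with $|\omega|\ge\epsilon$ is analytic at $\xi=0$, since there $q>0$ and $L\notin(-\infty,0]$ also for $\theta=1$. On $|\omega|\le\epsilon$, write
$$\log(1+\zeta b(q))=\log(1+\zeta b_0)+\log\big(1-\chi\,(1-\mathbb Ee^{-qB^*})\big),\qquad\chi=\frac{\zeta b_0}{1+\zeta b_0}.$$

The first term contributes $(2\pi i)^{-1}\int_{-\epsilon}^\epsilon(\partial_\omega q/q)\log(1+\zeta b_0)\,d\omega$. The zeros of $q$ near $0$ are $\omega=\pm i\log(1+\xi)$. At these points $\zeta=0$ and $\zeta=1-\theta$, respectively. Move the path to the lower semicircle of radius $\epsilon$, where the integral is analytic at $\xi=0$. For $\theta<1$ there is no residue. For $\theta>1$ the residue contributes $-\log(1-(\theta-1)/\gamma)$. This cancels the kink of the first term in (14).

What remains is
$$I(\xi)=\frac{1+\xi}{\pi i}\int_{-\epsilon}^\epsilon\frac{\sin\omega}q\log\big(1-\chi\,(1-\mathbb Ee^{-qB^*})\big)\,d\omega .$$
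If $B$ has an exponential moment, then $(1-\mathbb Ee^{-qB^*})/q$ is analytic at $q=0$, and hence $I$ is analytic at $0$.

In general, expand the logarithm. The function $(1-\mathbb Ee^{-qB^*})^j/q$ is the Laplace transform of $\tilde n_j=\sum_{l=1}^j\binom jl(-1)^{l-1}n_l$, which satisfies $|\tilde n_j|\le2^jn_j$. This gives (16) for $\xi\neq0$, with
$$g_j(t,\xi)=\tilde n_j(t)\,\frac{i(1+\xi)}{\pi j}\int_{-\epsilon}^\epsilon\chi^j\,e^{-2t(1+\xi)(1-\cos\omega)}\sin\omega\,d\omega .$$
Only the part of $\chi^j$ that is odd in $\omega$ contributes. For complex $|\xi|\le\epsilon$, we have $|\chi|\le C\epsilon$ and $|\partial_\omega\chi|\le C$, with $C$ independent of $\epsilon$. The odd part is therefore at most $Cj(C\epsilon)^{j-1}|\omega|$ in modulus. The exponential is at most $e^{-t\omega^2/2}$ in modulus, and the first bound in (17) follows.

At $\xi=0$ we have $\chi=-ib_0\omega+O(\omega^2)$. By Laplace's method, $g_1(t,0)\sim b_0n_1(t)\,t^{-3/2}/(2\sqrt\pi)$ as $t\to\infty$, which gives the second bound. Finally, the decomposition extends to $\xi=0$, because $I$ is continuous by (17) and $J$ is continuous by Theorem 4.1. □

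### 7.3. The order of the singularity

The Laplace transform of a positive measure is singular at its abscissa of convergence (Landau's theorem; see Widder [23]). The integral (16) is a Laplace transform in $\xi^2$, except that its density depends on $\xi$ and has terms of both signs. The next proof shows that neither effect can remove the singularity.

**Theorem 7.1.** *Consider the coupled queues of §7.1, with any batch size law such that $\gamma>0$.*

(i) *$J$ is differentiable on $(0,1+\gamma)$ and analytic at every $\theta\ne1$ in this interval.*

(ii) *Let $m\ge2$. If $\mathbb EA^{(m+1)/2}<\infty$, then $J$ is $m$ times continuously differentiable. Conversely, if $J$ is $m$ times differentiable at $1$, then $\mathbb EA^s<\infty$ for all $s<(m+1)/2$, and also for $s=(m+1)/2$ when $m$ is even.*

(iii) *$J$ is analytic at $1$ if and only if $\mathbb Ee^{rA}<\infty$ for some $r>0$.*

*Proof.* Part (i) follows from Theorem 4.1 and Lemma 7.1. The first assertion of (ii) is Theorem 6.1. If $A$ has an exponential moment, then so does $B$, by Chernoff's bound for the net input of queue 1. Lemma 7.2 then gives analyticity at $1$.

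For the converse statements, note that with positive probability the first event in $B$ is the arrival of a batch. In that case $B$ exceeds a sum of $A$ independent service times. Hence $\mathbb E(B^*)^s<\infty$ implies $\mathbb EB^{s+1}<\infty$ and $\mathbb EA^{s+1}<\infty$. Likewise, an exponential moment of $B^*$ implies one of $A$. It thus suffices to bound the moments of $B^*$.

*Step 1: A difference operator.* Fix an integer $p\ge1$ and put $c_0=b_0/4$. Choose $\epsilon$ in Lemma 7.2 so small that
$$2C_0\sum_{j\ge2}j^{p+2}(2C_0\epsilon)^{j-1}\le c_0/4. \tag{18}$$
For small $\kappa\ge0$, let
$$F(\kappa)=\tfrac12\big(I(\sqrt\kappa)+I(-\sqrt\kappa)\big)=\int_0^\infty e^{-t\kappa}g(t,\kappa)\,dt .$$
Here $g(t,\cdot)$ is the even part of $\sum_jg_j(t,\cdot)$, which is an analytic function of $\kappa$ on $|\kappa|<\epsilon^2$. Write $\|g_t\|$ for the supremum of its modulus there.

For $h>0$, set $\nabla\varphi(\kappa)=(\varphi(\kappa)-\varphi(\kappa+h))/h$ and $t_h=(1-e^{-th})/h$. Then $\nabla(e^{-t\kappa}g)=e^{-t\kappa}(t_h+e^{-th}\nabla)g$. For any polynomial $\Lambda$, it follows that
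$$\Lambda(\nabla)\big(e^{-t\kappa}g\big)\big|_{\kappa=0}=\sum_{l\ge0}\Lambda^{(l)}(t_h)\,e^{-thl}\,\frac{\nabla^lg(t,0)}{l!}. \tag{19}$$
If $h\deg\Lambda\le\epsilon^2/2$, Cauchy's estimates give $|\nabla^lg(t,0)|\le l!\,(2/\epsilon^2)^l\|g_t\|$ for $l\le\deg\Lambda$. We use
$$\Lambda(x)=(a+x)^pe_k(rx),\qquad e_k(x)=\sum_{i=0}^k\frac{x^i}{i!},$$
for which $0\le\Lambda^{(l)}\le(p/a+r)^l\Lambda$ on $[0,\infty)$. Let $\delta=\min\{1,c_0/(4C_0)\}$. Fix $a\ge1$ so large and $r_0>0$ so small that, for all $k$ and all $r\le r_0$, the terms with $l\ge1$ in (19) sum to at most $\delta\Lambda(t_h)\|g_t\|$ in modulus. Define the finite numbers
$$X_j=\int_0^\infty\Lambda(t_h)(1+t)^{-3/2}n_j(t)\,dt .$$
Integrating (19) and using (17), we obtain
$$\Lambda(\nabla)F(0)\ge\frac{3c_0}4X_1-2C_0\sum_{j\ge2}(C_0\epsilon)^{j-1}X_j-C. \tag{20}$$
The constant $C$ accounts for $t\le t_0$ and does not depend on $h$, $k$ or $r$.

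*Step 2: The terms with $j\ge2$.* Put $\Omega(t)=(a+t_h)^p(1+t)^{-3/2}$, $e(t)=e_k(rt_h)$ and $\Psi(x)=\int_0^x\Omega(t)e(t)\,dt$. Then $X_j=\mathbb E\Psi(B_1^*+\dots+B_j^*)$.

The mapping $t\mapsto t_h$ is increasing and concave and vanishes at $0$. Also $e_k(x+y)\le e_k(x)e_k(y)$ for $x,y\ge0$. Hence $e$ is increasing and submultiplicative, and $\Omega(\vartheta t)\le\vartheta^p\Omega(t)$ for $\vartheta\ge1$. Suppose that $x_1$ is the largest of $x_1,\dots,x_j>0$, and write their sum as $\vartheta x_1$, where $1\le\vartheta\le j$. Then
$$\Psi(\vartheta x_1)=\vartheta\int_0^{x_1}\Omega(\vartheta t)\,e(\vartheta t)\,dt\le j^{p+1}\Psi(x_1)\prod_{l=2}^je(x_l).$$
Summing over the position of the largest term gives $X_j\le j^{p+2}X_1\,(\mathbb Ee_k(rB^*))^{j-1}$. Together with (18) and (20), this shows that
$$\mathbb E\,e_k(rB^*)\le2\quad\text{implies}\quad X_1\le C\big(1+|\Lambda(\nabla)F(0)|\big). \tag{21}$$

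*Step 3: Finitely many derivatives.* Let $J$ be $m$ times differentiable at $1$. By Taylor's theorem, $F(\kappa)$ is a polynomial plus $O(\kappa^{m/2})$. Take $p=\lceil m/2\rceil$ and $k=0$. Then (21) gives $X_1=O(h^{m/2-p})$ as $h\downarrow0$.

If $m$ is even, $X_1$ stays bounded. Fatou's lemma yields $\int_0^\infty(1+t)^{p-3/2}n_1(t)\,dt<\infty$, that is, $\mathbb E(B^*)^{(m-1)/2}<\infty$. If $m$ is odd, restrict the integral defining $X_1$ to $[1/(2h),1/h]$. This gives $h^{1/2-p}n_1(1/h)=O(h^{-1/2})$, and so $n_1(t)=O(t^{-(m-1)/2})$. This completes the proof of (ii).

*Step 4: Analyticity.* Let $J$ be analytic at $1$. By Step 3, $B^*$ has moments of all orders. Take $p=2$. The function $F$ is analytic at $0$, and as $h\downarrow0$,
$$\Lambda(\nabla)F(0)\to\sum_{i=0}^k\frac{(-r)^i}{i!}\big[(a-\partial_\kappa)^2F\big]^{(i)}(0).$$
After decreasing $r_0$, this limit is bounded uniformly in $k$ and $r\le r_0$.

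Suppose that $\mathbb Ee_k(rB^*)\le2$. Since $(a+t)^2(1+t)^{-3/2}\ge1$, Fatou's lemma and (21) give $\int_0^\infty e_k(rt)n_1(t)\,dt\le C_1$, with $C_1$ independent of $k$ and $r$. Because $e_k'\le e_k$, it follows that
$$\mathbb E\,e_k(rB^*)\le1+rC_1 .$$
Let $r_1=\min\{r_0,1/(2C_1)\}$. For each $k$, the polynomial $r\mapsto\mathbb Ee_k(rB^*)$ equals $1$ at $r=0$ and takes no value in $(3/2,2]$ on $[0,r_1]$. By continuity, it is at most $3/2$ there. Letting $k\to\infty$ gives $\mathbb Ee^{r_1B^*}\le3/2$, which completes the proof of (iii). □

**Example 7.1.** If $A$ has a Pareto tail with index $\alpha>1$, then $J$ has $m$ derivatives at $1$ for $m<2\alpha-1$ and not for $m>2\alpha-1$. If $A$ has a lognormal or a heavy Weibull tail, then $J$ is infinitely differentiable, but its Taylor series at $1$ does not represent it on any neighborhood of $1$.

**Remark 7.1.** Theorem 7.1 concerns one model. We do not claim that every system without level mixing has a singularity.

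## 8. Applications

We apply Theorem 5.1 to a production line and then return to the coupled queues.

### 8.1. A production line with finite buffers

Consider $d$ stations in series with blocking after service. Buffer places are modeled as stations with service time zero. Then $G(x,s)=F(x,\sigma)-\tau\mathbf 1$, where
$$F_j=\max\big\{\max\{F_{j-1},x_j\}+\sigma_j,\ x_{j+1}\big\},\qquad F_0=x_{d+1}=-\infty .$$
This is a monotone system with $v(s)=1+\sum_j\sigma_j+\tau$ and $s_*=0$. Suppose that the service times are independent and have finite means, and that the service time at some station $i$ is unbounded. Let the arrivals be Poisson, with a positive rate below the saturation throughput. The input is then stable.

To verify memory loss, take $k=2d+1$ customers. Each coordinate of $G^k(x)$ is a maximum over paths in the precedence graph. With each customer, a path can move one station upstream or any number of stations downstream. Hence every initial coordinate can be joined to every final coordinate through the service of customer $d+1$ at station $i$.

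With positive probability, this service time exceeds the sum of all other service times in the block. All maximal paths then pass through it, so that
$$G^k(x)_l=u_l+\max_j(u_j'+x_j)$$
for suitable vectors $u$ and $u'$. This is memory loss, and Lemma 5.1 shows that the input is level mixing.

The exponential law is weakly analytic in its rate for every polynomial weight [17, Example 7.1]. The Pareto law with density $\alpha x^{-\alpha-1}$ on $[1,\infty)$ is weakly analytic in $\alpha$ for the weight $(1+x)^{r+1}$ whenever $\alpha>r+1$, as one sees by expanding $x^{-\xi}$ in powers of $\xi$. By [17, Theorem 7.4], weak analyticity passes to finite products with the product weight, and this weight dominates $v^{r+1}$.

Consider therefore a line with exponential and Pareto stations. If all Pareto indices exceed one, Theorem 5.1 shows that every stationary probability is analytic in the arrival rate, in each exponential service rate, and in each Pareto index, throughout the stability region. If all indices exceed two, the same holds for the mean clearing time.

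### 8.2. Coupled queues with a finite waiting room

In the model of §7.1, let queue 2 hold at most $M$ customers, and send its overflow to queue 1. This replaces $\Pi$ in (13) by
$$\Pi_M(x)=\big(\max\{x_1,x_2-M\},\ \max\{x_1,x_2\}\big).$$
From any $x\in\mathbb Z_+^2$, a run of $M+1$ inputs $-e_2$ leads to a state $(j,j)$ with $|j-H(x)|\le M+1$. Further inputs $-e_2$ leave this state fixed, and each input $-\mathbf 1$ lowers a positive $j$ by one. Two states of similar height can thus be led to a common state in a fixed number of steps, with probability bounded below. The input is therefore level mixing on $\mathbb Z_+^2$.

At $\theta=1$, the saturated system has overflow rate $1/(M+1)$, so the input is stable when $M+1>1/\gamma$. By Theorem 5.1, the entire stationary law is then analytic at $\theta=1$, whatever the tail of the batch size. By Theorem 7.1, for every batch size law without an exponential moment, this analyticity is lost when the waiting room is unlimited.

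## Appendix A. A uniform tail estimate

We use the theorem of Baum and Katz [7] in its maximal form (Gut [15, §6.12]). If $Z_k$ is a random walk whose increments have mean zero and a finite moment of order $p>1$, then
$$\sum_{k\ge1}k^{p-2}\,\mathbb P\Big(\max_{j\le k}|Z_j|>\epsilon k\Big)<\infty\qquad\text{for every }\epsilon>0.$$
Grouping the terms dyadically shows that the sum with weights $k^{p-1}$, taken over powers of two, is finite as well.

**Lemma A.1.** *Let $\mu$ be stable, and let $\bar\mu\ge\mu$ satisfy $\bar\mu v^p<\infty$ for some $p>1$. There are $\epsilon,c>0$ and numbers $b_n$, for $n\in\{N,2N,4N,\dots\}$, with $\sum_nn^{p-1}b_n<\infty$, such that under every input law $\nu$ with $|\nu-\mu|\le\epsilon\bar\mu$,*
$$\mathbb P_0\big(H(W_n)>cn\big)\le b_n,\qquad\mathbb P_x(T>n)\le b_n\quad\text{whenever }H(x)\le2cn .$$

*Proof.* For $\epsilon\le1$, the $N$-fold products satisfy $|\nu^N-\mu^N|\le N2^N\epsilon\,\bar\mu^N$. Under every such $\nu$, the variable $\eta$ of Lemma 3.1 is therefore stochastically smaller than a variable $\bar\eta\ge-K$ with
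$$\mathbb P(\bar\eta>t)=\min\big\{1,\ \mu^N(\eta>t)+N2^N\epsilon\,\bar\mu^N(\eta>t)\big\},\qquad t\ge-K.$$
This variable has a finite $p$th moment. For small $\epsilon$, its mean is a negative number $-\alpha$, and Lemma 3.1(ii) with $u=K$ holds for all these $\nu$.

Couple the block variables with i.i.d. copies $\bar\eta_j\ge\eta_j$. For $n=kN$, put $c=\alpha/(4N)$ and
$$\mathcal G_k=\Big\{\max_{j\le k}\Big|\sum_{i\le j}(\bar\eta_i+\alpha)\Big|\le\frac{\alpha k}{16}\Big\}.$$
If $W_0=0$, then on $\mathcal G_k$ the chain in (4) satisfies $Q_k\le\alpha k/8$. Hence $H(W_n)\le cn$ on $\mathcal G_k$ for large $k$.

Now let $H(x)\le2cn=\alpha k/2$, and let $M$ be the number of $j\in\{1,\dots,k\}$ with $Q_j=0$. Since $\eta_j\ge-K$, we have $Q_j-Q_{j-1}\le\eta_j+K\,\mathbb I\{Q_j=0\}$. Summing on $\mathcal G_k$ gives
$$0\le Q_k\le\frac{\alpha k}2-\frac{15\alpha k}{16}+KM,$$
so that $M\ge\alpha k/(4K)$. At each of these $M$ block times, the height is at most $K$.

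Consider the successive visits to $\{H\le K\}$ that are at least $\ell$ steps apart. On $\mathcal G_k$, at least $M/\ell-1$ of them occur by time $n-\ell$. Each is followed, $\ell$ steps later, by a visit to $0$ with conditional probability at least $\delta$. For large $k$, we may therefore take
$$b_n=\mathbb P(\mathcal G_k^{\,c})+(1-\delta)^{\alpha k/(4K\ell)-2},$$
and for the remaining $k$ we take $b_n=1$. The required summability follows from the theorem of Baum and Katz. □
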